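# Easy Today, Hard Tomorrow: Separating Deterministic from Two-Stage Covering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For many classical covering problems, the two-stage robust and stochastic versions with uniformly inflated costs can be approximated almost as well as the deterministic version. We show that no general theorem lies behind this pattern, unless P = NP. We construct a covering problem on $n$ elements that has an $O(\log n)$-approximation for all nonnegative costs, but whose demand-robust and stochastic versions with $m=n^{\Omega(1)}$ explicit scenarios are NP-hard to approximate within $\Omega(\sqrt m)$. The exponent is optimal, since a loss of $O(\sqrt m)$ is achievable for every covering problem.

Stronger deterministic guarantees do not remove the obstacle. A second problem has a polylogarithmic approximation relative to its client-by-client convex relaxation, and two-stage hardness $\Omega(m^{1/3})$. A third is exactly solvable in polynomial time, and has two-stage hardness $\Omega(\sqrt m)$ for constant $m$. Unconditionally, the best black-box reduction from either two-stage version to the deterministic problem loses $\Theta(\sqrt m)$, even when it may make $2^{m^2}$ calls to an exact solver. All three problems are artificial, and are built from list-decodable codes.

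## 1 Introduction

In two-stage optimization, a planner buys part of a solution before the demands are known and completes it later at higher prices. The stochastic version minimizes the expected cost [9, 13, 14]. The demand-robust version, introduced by Dhamdhere, Goyal, Ravi and Singh [2], minimizes the worst-case cost.

Work on these models has repeatedly found that uncertainty costs little in the approximation ratio. Vertex cover, facility location and Steiner tree keep constant ratios in both models [2, 9, 13], and so do rooted minimum cut and shortest path [6]. Stochastic Steiner forest also has a constant ratio [7].

### 1.1 Is there a general reduction?

It is natural to ask whether a $\rho$-approximation for a covering problem always gives an $O(\rho)$-approximation, or at least a $\rho\cdot\operatorname{polylog}$-approximation, for its two-stage versions.

The structural lemma of [2] gives a reason to hope so. For every covering problem, in both models, it shows that the first stage can be taken to be a minimal solution for some subset of the scenarios, at the loss of a factor of two. It might seem enough to find this subset and hand it to the deterministic algorithm.

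We answer the question negatively and determine the worst-case loss in terms of the number of scenarios. In our examples a suitable subset is known in advance: any single scenario will do. That scenario has many solutions of about the same cost, and the difficulty is to find one that also helps the other scenarios.

### 1.2 Relation to Earlier Work

The known general reductions each use an additional hypothesis.

- Boosted sampling, due to Gupta, Pál, Ravi and Sinha [9], requires strict cost shares.
- Shmoys and Swamy [14] lose essentially a factor of two for problems of set cover type, given an approximation relative to the LP relaxation. The same rounding applies to the robust model [2].
- Gupta, Nagarajan and Ravi [8] obtain a robust algorithm from offline, max-min and online algorithms.

Our results show that, unless P = NP, one cannot drop the cost shares from the first, the set cover form from the second, or the online algorithm from the third.

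The earlier separations known to us are of a different kind. Robust minimum cut is APX-hard [12], but it has a constant approximation [6]. Two-stage spanning tree has no constant approximation when second-stage prices are unrelated to first-stage prices, unless P = NP [11]. Exponentially many implicit scenarios bring their own hardness [4]. Our instances have one inflation factor and an explicit list of single-client scenarios.

### 1.3 Model and Notation

A *covering system* has a set $X$ of $n$ elements and a set of clients. Each client $j$ has a nonempty, upward-closed family $\mathcal F_j\subseteq 2^X$ of sets that *serve* it. A *covering problem* is a class of succinctly described systems in which membership in $\mathcal F_j$ can be tested in polynomial time.

In the *deterministic* version we are given a system, arbitrary rational costs $c\ge 0$ and an arbitrary set $S$ of clients. We seek a cheapest set serving every client of $S$. Since zero costs are allowed, this includes the problem of augmenting a partial solution.

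In the *two-stage* versions we are given client sets $S_1,\dots,S_m$, called scenarios, with inflation factors $\sigma_j\ge1$. We choose $X_0,X_1,\dots,X_m$ so that $X_0\cup X_j$ serves $S_j$. The robust and stochastic objectives are, respectively,
$$c(X_0)+\max_j\sigma_jc(X_j)\qquad\text{and}\qquad c(X_0)+\sum_jp_j\sigma_jc(X_j),$$
where the probabilities $p_j$ are part of the input.

All our hard instances are *uniform*: there are $m$ clients, $S_j=\{j\}$, $p_j=1/m$, and every $\sigma_j$ equals a common value $\alpha$. The robust cost of a solution is at least its stochastic cost. We therefore prove upper bounds on the former and lower bounds on the latter. Logarithms are to base two.

### 1.4 Results

Figure 1 summarizes the results. The first row holds for every covering problem. Each of the others concerns a specific construction.

| Theorem | Deterministic version, all costs | Robust and stochastic versions | Scenarios |
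|---|---|---|---|
| 2.1 | ratio $\rho$ | ratio $(\sqrt m+1)\rho$ | any $m$ |
| 4.6 | ratio $O(\log n)$ | NP-hard below $\sqrt m/36$ | $m=n^{\Omega(1)}$ |
| 5.4 | ratio $O(\log^7n)$ against the LP | NP-hard below $m^{1/3}/32$ | $m=n^{\Omega(1)}$ |
| 6.3 | exact, polynomial time | NP-hard below $\sqrt m/32$ | $m$ a fixed power of 4 |
| 6.4 | exact oracle, $2^{m^2}$ calls | no ratio below $\sqrt m/32$ | $m=n^{\Omega(1)}$ |

**Figure 1.** Summary of results.

### 1.5 Contributions

The basic example has $m=\alpha^2$ clients and two ways to serve them. Any chosen *batch* of $\alpha$ clients can be served at cost $\alpha$, by a purchase that is of little use to anyone else. Alternatively, a *hub* of cost $\alpha$ allows each client to be served by a *ticket* of cost 1. Locating the hub and the tickets requires a satisfying assignment of a formula.

For a known client set $S$, batches cost at most $\alpha+|S|$, so the hub is unnecessary. In two stages with inflation $\alpha$, the hub gives cost $2\alpha$, while batches cost $\Omega(\alpha^2)$.

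The main work is to keep the deterministic problem easy under *all* costs, including costs that favor the hub. In Section 3 we represent every purchase by codewords on a common ground set. A codeword that is unusually cheap can be found by list decoding. Any other codeword can be exchanged for one carrying a message of our choice. In Section 4 we give partial codewords a smoothly growing value, which lets a greedy algorithm handle their overlaps. Section 5 obtains a guarantee against the LP, and Section 6 treats exact algorithms.

Several ideas are borrowed. Dobzinski and Vondrák [3] encoded satisfying assignments with list-decodable codes to turn oracle lower bounds into computational ones. Feldman [5] used sums of squared hinge functions over nearly orthogonal vectors to make empirical minimizers overfit. Our code is the standard concatenation of Reed–Solomon and Hadamard codes (see [15]), and the greedy accounting follows that for set cover [1].

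## 2 A General Reduction

We begin with the elementary upper bound.

**Theorem 2.1** *A $\rho$-approximation for the deterministic version of a covering problem gives a $(\sqrt m+1)\rho$-approximation for its robust and stochastic versions, using at most $m+1$ calls.*

**Proof:** Let an optimal solution have first-stage cost $\Phi$, uninflated second-stage costs $\tau_j$, and objective value $\Phi+\Psi$. Call scenario $j$ *heavy* if $\sigma_j\ge\sqrt m$ in the robust case, or if $p_j\sigma_j\ge1/\sqrt m$ in the stochastic case. In both cases the $\tau_j$ of the heavy scenarios sum to at most $\sqrt m\,\Psi$.

Solve the union of the heavy scenarios in the first stage, at cost at most $\rho(\Phi+\sqrt m\,\Psi)$. Solve each other scenario from scratch in the second stage, at uninflated cost at most $\rho(\Phi+\tau_j)$. This adds at most $\rho(\sqrt m\,\Phi+\Psi)$ to either objective. ∎

## 3 Tags

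Fix a power of two $\alpha\ge4$ and a message length $k$. Let $q=2^{12}\alpha^{10}$, and let $Q$ be the least power of $q$ exceeding $16kq^5$. Put
$$\ell=Q^2,\qquad \Delta=\ell/q,\qquad b=\frac{\ell}{4\alpha^2},\qquad T=16\alpha^4,\qquad D=2\Delta T.$$
These are integers, and $DT=b/2$.

Let $W=\mathbb F_Q\times\mathbb F_Q\times\mathbb F_q$. Its size is $q\ell\le256k^2q^{13}$. View a *message* $x\in\{0,1\}^k$ as the coefficient vector of a polynomial $f_x$ over $\mathbb F_Q$. For $s\in\mathbb F_q$, define the *tag*
$$\mu(x,s)=\{(u,\ a,\ \operatorname{Tr}(a f_x(u))+s):u,a\in\mathbb F_Q\},$$
where $\operatorname{Tr}$ is the trace from $\mathbb F_Q$ to $\mathbb F_q$. Each tag has $\ell$ elements, and **the $q$ tags of any one message partition $W$.**

The *excess* of a tag $\mu$ in a set $V\subseteq W$ is $|\mu\cap V|-|V|/q$.

**Lemma 3.1** *Distinct tags share at most $\Delta+\ell/q^5\le2\Delta$ elements. For every $V\subseteq W$ and $h\ge\Delta$, at most $2\ell|V|/h^2$ tags have excess at least $h$ in $V$.*

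**Proof:** Tags of the same message are disjoint. For different messages, fewer than $k$ values of $u$ have $f_x(u)=f_{x'}(u)$, and each contributes at most $Q$ common elements. Every other $u$ contributes exactly $Q/q$. The total is at most $\Delta+kQ\le\Delta+\ell/q^5$.

Thus the vectors $\mathbf 1_\mu-\frac1q\mathbf 1_W$ have squared norm at most $\ell$ and pairwise inner products at most $\ell/q^5$. If $G$ tags have excess at least $h$, Cauchy–Schwarz applied to the sum of their vectors gives
$$(Gh)^2\le|V|\,(G\ell+G^2\ell/q^5).$$
The bound follows because $|V|\ell/q^5\le\ell^2/q^4\le h^2/2$. ∎

We use the following theorem of Guruswami and Sudan [10]. Given $N$ distinct points of $\mathbb F_Q^2$, all polynomials of degree at most $k$ that pass through more than $\sqrt{kN}$ of them can be listed in time polynomial in $N$ and $Q$.

**Lemma 3.2** *Given $V\subseteq W$, the tags of excess at least $\Delta$ in $V$, with their messages, can be listed in time polynomial in $|W|$. There are at most $2q^3$ of them.*

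**Proof:** The count follows from Lemma 3.1. To list the tags, try each $s$. Let $V_u\subseteq\mathbb F_Q\times\mathbb F_q$ be the slice of $V$ at $u$, and put
$$L_y=\{(a,\operatorname{Tr}(ay)+s):a\in\mathbb F_Q\},\qquad \varepsilon(u,y)=|L_y\cap V_u|-|V_u|/q.$$
The vectors $\mathbf 1_{L_y}-\frac1q\mathbf 1$ are pairwise orthogonal, with squared norm at most $Q$. Hence $\sum_y\varepsilon(u,y)^2\le Q|V_u|\le qQ^2$. Call $(u,y)$ *good* if $\varepsilon(u,y)\ge Q/(2q)$. There are at most $4q^3Q$ good points.

The excess of $\mu(x,s)$ is $\sum_u\varepsilon(u,f_x(u))$, and each term is at most $Q$. If the excess is at least $Q^2/q$, then $f_x$ passes through at least $Q/(2q)$ good points. Since $Q>16kq^5$, this is more than $\sqrt{4kq^3Q}$, so the Guruswami–Sudan algorithm finds $f_x$. ∎

A tag is *active* in $Y$ if it has more than $b$ elements in $Y$.

**Lemma 3.3**

(a) *In a family of at most $T$ tags, each tag has at most $D$ elements that belong to other tags of the family. Consequently $\sum_\mu|\mu\cap Y|\le|Y|+b$ for every $Y$, where the sum is over the family.*

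(b) *If $|Y|\le2\alpha^2\ell$, then fewer than $T$ tags are active in $Y$, and they can be listed in polynomial time.*

**Proof:** Part (a) follows from Lemma 3.1 and $DT\le b$. For (b), $T$ active tags would give $|Y|>T(b-D)\ge Tb/2=2\alpha^2\ell$. An active tag has excess at least $b-2\alpha^2\Delta\ge\Delta$, so Lemma 3.2 lists it. ∎

## 4 From Logarithmic to Polynomial Ratios

**Problem Definition** A system of the problem $\Pi_1$ is described by a 3CNF formula $\varphi$. Let $\alpha$ be the least power of two that is at least $\max(4,|\varphi|)$. There are $m=\alpha^2$ clients, and client $j$ has two *constraints*, $(j,1)$ and $(j,2)$. A *witness* is a satisfying assignment of $\varphi$.

A message $x$ gives a *credit* $v_x(i)$ to each constraint $i$. We encode three kinds of messages in $k=O(\alpha^2)$ bits.

- A *batch* is a set $A$ of $\alpha$ clients. It gives credit 1 to both constraints of every $j\in A$.
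- A *ticket* is a pair $(w,j)$, where $w$ is a witness. It gives credit $\alpha$ to $(j,1)$.
- A *hub* is a witness $w$. It gives credit 1 to $(j,2)$ for every $j$.

All other credits are zero. A tag has the credits of its message.

The ground set is $W$, so $n=O(m^{67})$. Put
$$K=\alpha^2\ell,\qquad \kappa=\alpha b=\frac{\ell}{4\alpha},\qquad \Theta=\kappa K=\frac{\alpha\ell^2}4,\qquad \psi(t)=\max(t-b,0)^2,$$
and define
$$\operatorname{score}_i(Y)=\kappa|Y|+\sum_\mu v_\mu(i)\,\psi(|\mu\cap Y|).$$
A set serves client $j$ if both constraints of $j$ have score at least $\Theta$.

Scores are monotone, and any $K$ elements serve every client. For a smaller set only active tags contribute, so Lemma 3.3 lets us compute its scores. Hence $\Pi_1$ is a covering problem.

### 4.1 Algorithm

Fix costs $c$ and a client set $S$. Given a partial solution $Z$, the *deficit* of a constraint $i$ of a client in $S$ is $r_i=\max(\Theta-\operatorname{score}_i(Z),0)$. All other constraints have deficit zero. Let $R=\sum_ir_i$.

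> **Algorithm Greedy**
>
> 1. Let $Z$ consist of the zero-cost elements of $W$.
> 2. While $R>0$:
>    - (a) Build a list $\mathcal L$ of tags, as described below.
>    - (b) A *move* is a single element of $W\setminus Z$, or the $t$ cheapest elements of $\mu\setminus Z$ for some $\mu\in\mathcal L$ and $1\le t\le|\mu\setminus Z|$.
>    - (c) Add to $Z$ a move that maximizes the ratio of the decrease in $R$ to the cost. Denote this ratio by $\lambda$.

Inside the loop we have $|Z|<K$. Sort $W\setminus Z$ by increasing cost. Call a tag *visible* if it is active in $Z$, or has excess at least $\Delta$ in some prefix of this order. Define
$$\operatorname{val}(x,t)=\sum_i\min\bigl(r_i,\ v_x(i)t^2\bigr).$$

We select a set $\mathcal M$ of messages. For each $t\le\ell$, it contains a batch that maximizes $\operatorname{val}(\cdot,t)$, which is found by sorting the clients. If some visible tag is a hub or ticket tag, we take its witness $w$ and also put the hub $w$ and all tickets $(w,j)$ in $\mathcal M$.

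The list $\mathcal L$ consists of the visible tags and all tags of the messages in $\mathcal M$. There are at most $n$ iterations, so the algorithm runs in polynomial time.

**Claim 4.1** *If $R\le\beta\lambda$ in every iteration, then Greedy pays $O(\beta\log n)$.*

**Proof:** An iteration that lowers $R$ to $R'$ costs $(R-R')/\lambda\le\beta(R-R')/R$. The total deficit is an integer, initially $n^{O(1)}$, so these terms sum to $O(\beta\log n)$. ∎

Fix an iteration. The next lemma shows that a large piece of an invisible tag pays for a piece of any selected message.

**Lemma 4.2** *Let $P\subseteq\mu\setminus Z$ have size $t>16b$. Then $\operatorname{val}(x,t)\le64\lambda\,c(P)$ in each of the following cases:*

(a) *$\mu$ is visible and $x$ is its message;*

(b) *$\mu$ is invisible and $x\in\mathcal M$.*

**Proof:** Let $t'=\lfloor t/4\rfloor$. Since $\psi$ is convex and $\psi(0)=0$, adding $t'$ new elements of a tag raises its $\psi$-value by at least $\psi(t')\ge t^2/64$. A move of size $t'$ in a tag of $x$ therefore lowers $R$ by at least $\operatorname{val}(x,t)/64$. It suffices to find such a move of cost at most $c(P)$.

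In case (a), use $\mu$ itself. In case (b), let $V$ be the prefix of size $qt'$, which exists because $qt'\le|W|/4$. Let $\gamma$ be the largest cost in $V$. As $\mu$ is invisible, $|\mu\cap V|<t'+\Delta\le t/2$, and so $c(P)\ge\gamma t/2$. The tags of $x$ partition $W$, so one of them has at least $t'$ elements in $V$. Its move of size $t'$ costs at most $\gamma t'$. ∎

Let $X^*$ be an optimal solution with $|X^*|\le K$, and let $Y=X^*\setminus Z$. Consider the tags active in $Z\cup Y$, of which there are fewer than $T$. For each such $\mu$, let $P_\mu$ be the set of elements of $\mu\cap Y$ that lie in none of the other active tags, and let $t_\mu=|P_\mu|$. The sets $P_\mu$ are disjoint. Call $\mu$ *big* if $t_\mu>16b$.

Write $g_i(e)=\operatorname{score}_i(Z\cup\{e\})-\operatorname{score}_i(Z)$.

**Lemma 4.3** *For every constraint $i$,*
$$r_i\le34\sum_{e\in Y}\min(r_i,g_i(e))+2\sum_{\mu\text{ big}}\min\bigl(r_i,v_\mu(i)t_\mu^2\bigr).\tag{4.1}$$

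**Proof:** Let $z_\mu=|\mu\cap Z|$ and $y_\mu=|\mu\cap Y|$. We have
$$\psi(z_\mu+y_\mu)-\psi(z_\mu)\le2\max(z_\mu-b,0)\,y_\mu+y_\mu^2,$$
$$g_i(e)\ge\kappa+\sum_{\mu\ni e}2v_\mu(i)\max(z_\mu-b,0).$$
Since $Z\cup Y$ is feasible, it follows that
$$r_i\le\sum_{e\in Y}g_i(e)+\sum_{\mu\text{ active}}v_\mu(i)y_\mu^2.$$

By Lemma 3.3, $y_\mu\le t_\mu+\min(D,|Y|)$, so $y_\mu^2\le2t_\mu^2+2D|Y|$. Credits are at most $\alpha$. The terms $2D|Y|$ thus contribute at most $2\alpha DT|Y|=\kappa|Y|$. The terms $2t_\mu^2$ of tags that are not big contribute at most $32\alpha b|Y|=32\kappa|Y|$.

As $\kappa|Y|\le\sum_eg_i(e)$, this proves (4.1) without the truncations at $r_i$. If any term is truncated, that term alone makes (4.1) true. ∎

**Lemma 4.4** *In every iteration, $R\le324\lambda\,c(X^*)$.*

**Proof:** Single elements are moves, so $\sum_i\min(r_i,g_i(e))\le\lambda c(e)$.

Suppose first that some hub or ticket tag is visible. Credits do not depend on which witness is used. For each $t$, therefore, some message of $\mathcal M$ maximizes $\operatorname{val}(\cdot,t)$ over all messages. By Lemma 4.2, every big tag $\mu$ with message $x$ satisfies $\operatorname{val}(x,t_\mu)\le64\lambda c(P_\mu)$. Summing (4.1) over all constraints gives $R\le(34+128)\lambda c(Y)$.

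Now suppose that no hub or ticket tag is visible. Then none is active in $Z$, so the two constraints of client $j$ have a common deficit $r_j$. Let $A$ consist of $\alpha$ clients of largest deficit. Sum (4.1) over the constraints $(j,2)$ with $j\in A$ and the constraints $(j,1)$ with $j\notin A$. The left side is $R/2$.

We claim that each big tag $\mu$ contributes at most $64\lambda c(P_\mu)$ to the last sum. Write $t=t_\mu$.

- For a batch tag, this follows from Lemma 4.2 as before.
- A hub tag contributes $\sum_{j\in A}\min(r_j,t^2)\le\operatorname{val}(A,t)$.
- A ticket tag for client $j$ contributes nothing if $j\in A$. Otherwise, by the choice of $A$, it contributes
$$\min(r_j,\alpha t^2)\le\alpha\min(r_j,t^2)\le\sum_{j'\in A}\min(r_{j'},t^2)\le\operatorname{val}(A,t).$$

In the last two cases $\mu$ is invisible, and $\mathcal M$ contains a batch of value at least $\operatorname{val}(A,t)$. Lemma 4.2(b) proves the claim. Hence $R/2\le162\lambda c(Y)$. ∎

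### 4.2 Two-Stage Hardness

**Lemma 4.5** *Consider the uniform instance of $\Pi_1$ with unit costs. If $\varphi$ is satisfiable, the optimum is at most $2\alpha\ell$. Otherwise it is at least $\alpha^2\ell/18$.*

**Proof:** Note that $\psi(\ell)\ge\ell^2/4$. Given a witness $w$, buy $\alpha$ tags of the hub $w$ in the first stage, and one tag of the ticket $(w,j)$ in scenario $j$. This is feasible and costs at most $2\alpha\ell$.

If there is no witness, only batches give credit. Write $A_\mu$ for the batch of a batch tag $\mu$. Take any solution. We may assume that each of its sets has at most $K$ elements. Apply $\psi(z+y)\le2\psi(z)+2y^2$ to the tags active in $X_0\cup X_j$. With Lemma 3.3, this gives
$$\Theta\le\kappa(|X_0|+|X_j|)+2\sum_{\mu:\,j\in A_\mu}\psi(|\mu\cap X_0|)+2\ell(|X_j|+b).$$
The same lemma gives $\sum_\mu\psi(|\mu\cap X_0|)\le\ell(|X_0|+b)$. Each batch contains a $1/\alpha$ fraction of the clients. Averaging over $j$, and writing $\bar x$ for the mean of $|X_j|$, we obtain
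$$\frac{\alpha\ell^2}4\le\frac{9\ell}{4\alpha}\bigl(|X_0|+\alpha\bar x\bigr)+4\ell b.$$
Since $4\ell b\le\alpha\ell^2/8$, the cost $|X_0|+\alpha\bar x$ is at least $\alpha^2\ell/18$. ∎

**Theorem 4.6** *The deterministic version of $\Pi_1$ has a polynomial-time $O(\log n)$-approximation for all nonnegative costs and all client sets. Its robust and stochastic versions are NP-hard to approximate within any factor below $\sqrt m/36$, even on uniform instances with unit costs and $m=n^{\Omega(1)}$.*

**Proof:** Claim 4.1 and Lemma 4.4 give the algorithm. The instance of Lemma 4.5 has size polynomial in $|\varphi|$, and its gap is $\alpha/36$. ∎

## 5 Guarantees Relative to the LP

For a covering system, consider the relaxation
$$\operatorname{LP}(c,S)=\min\{c\cdot z:\ z\in\operatorname{conv}(\mathcal F_j)\text{ for all }j\in S\},$$
where sets are identified with their indicator vectors. For set cover this is the usual LP, against which the reduction of [14] measures the deterministic algorithm. Its two-stage form requires $x^0+x^j\in\operatorname{conv}(\mathcal F_i)$ for all $i\in S_j$. We show that a guarantee against this relaxation does not transfer in general. Our algorithm does not need to solve it.

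**Problem Definition** A system of $\Pi_2$ is again described by $\varphi$, with $\alpha$ as before, but now $m=\alpha^3$. Messages have $k=O(\alpha^3)$ bits and each has an *audience*. A batch is a set of at most $\alpha^2$ clients, and is its own audience. A hub is a witness, and its audience is all clients. Other messages have an empty audience. Write $A_\mu$ for the audience of a tag.

Let $d$ be the least power of two with $d\ge12+8\log\alpha$, and put
$$h=\ell/d,\qquad \Theta=h2^{d-1},\qquad \kappa=\frac{\Theta}{\alpha\ell},\qquad \psi(t)=\sum_{s=h}^{t-1}2^{\lfloor s/h\rfloor}.$$
We have $2^{d/2}\ge4T$ and $d<4\alpha^2$. Consequently $h>b$, and $\kappa$ is an integer with $\kappa\ge T$. Also $\psi(ih)=h(2^i-2)$ for integers $i\ge1$. For $Y\subseteq W$, let
$$\operatorname{score}_j(Y)=\kappa|Y|+\sum_{\mu:\,j\in A_\mu}\psi(|\mu\cap Y|).$$

The ground set consists of $W$ and one *token* for each client, so $n=m^{O(1)}$. A set serves client $j$ if either

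- it contains at least $\alpha^2$ tokens, or
- it contains the token of $j$, and its part in $W$ has $\operatorname{score}_j\ge\Theta$.

Any $\alpha\ell$ elements of $W$ have score at least $\Theta$, so feasibility can be tested as before.

### 5.1 Algorithm

One candidate solution is the set of the $\alpha^2$ cheapest tokens. If $|S|<\alpha^2$, a second candidate consists of the tokens of $S$ and the output of Greedy, run with one constraint per client. We return the cheaper candidate.

Greedy now uses the following list. For $5\le i<d$, let $V_i$ consist of the $(i-3)hq$ cheapest elements of $W\setminus Z$. These sets exist because $|Z|<\alpha\ell\le4hq$. A tag is *visible* if $|\mu\cap Z|\ge h$, or if it has excess at least $h$ in some $V_i$. The list $\mathcal L$ contains the visible tags and the $q$ tags of the batch $S$. By the lemmas of Section 3, it can be built in polynomial time, and at most $2d^3q$ tags are visible.

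A fractional solution may use different, overlapping tags for different clients. The next lemma limits this advantage.

**Lemma 5.1** *One can delete fewer than $2h$ elements from each visible tag $\mu$, leaving a set $\mu^\circ$, so that every element lies in fewer than $2d^4$ of the sets $\mu^\circ$.*

**Proof:** Take any family of $G\ge1$ visible tags, and let $V$ be the set of elements lying in at least $2d^4$ of them. Then $|V|\le G\ell/(2d^4)\le hq$. A tag with at least $2h$ elements in $V$ has excess at least $h$ in $V$. By Lemma 3.1 there are at most $2d^2|V|/\ell\le G/d^2<G$ such tags.

So some tag $\mu$ of the family has fewer than $2h$ elements in $V$. Starting from the family of all visible tags, set $\mu^\circ=\mu\setminus V$, remove $\mu$, and repeat. When an element is first placed in some $\mu^\circ$, fewer than $2d^4$ tags of the current family contain it. ∎

**Lemma 5.2** *In every iteration of Greedy there are prices $\pi_j:W\to\mathbb R_{\ge0}$, for $j\in S$, such that*

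(a) *$\pi_j(X')\ge r_j$ for every $X'\subseteq W$ with $\operatorname{score}_j(X')\ge\Theta$;*

(b) *$\sum_j\pi_j(e)\le257d^6\lambda\,c(e)$ for every $e\in W$.*

**Proof:** Put $i_\mu=\lfloor|\mu\cap Z|/h\rfloor$ and $\omega(\mu,i)=h2^{i_\mu+i}$. For $i\ge5$, adding $(i-3)h$ new elements of $\mu$ raises its $\psi$-value by at least $\omega(\mu,i)/16$, because each of the last $h$ adds at least $2^{i_\mu+i-4}$.

We define *accounts*, each consisting of a set $E$ of elements, a value $\omega$ and an audience $A$. For each $5\le i<d$ there are two kinds.

- Each visible $\mu$ with $|\mu\setminus Z|\ge ih$ has an account of value $\omega(\mu,i)$ and audience $A_\mu$. Its set is $\mu^\circ\setminus Z$, with the $(i-3)h$ cheapest elements of $\mu\setminus Z$ removed.
- One *common* account has value $h2^i$, audience $S$ and set $W\setminus(Z\cup V_i)$.

By Lemma 5.1, every element lies in at most $2d^5$ accounts. Every account satisfies
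$$\sum_{j\in A}\min(r_j,\omega)\le16\lambda\ell\,c(e)\qquad\text{for all }e\in E.\tag{5.1}$$
To see this, consider a move of size $(i-3)h$. For the first kind, take it in $\mu$. For the common account, take it in a tag of the batch $S$ that has at least $(i-3)h$ elements in $V_i$. The move costs at most $\ell c(e)$, and raises the score of each client in $A$ by at least $\omega/16$.

Let $g_j(e)$ again be the gain in score from adding $e$ to $Z$. Set $\pi_j=0$ on $Z$, and elsewhere set
$$\pi_j(e)=65\min(r_j,g_j(e))+\frac8h\sum_{(E,\omega,A):\ e\in E,\ j\in A}\min(r_j,\omega).$$
By (5.1), $\sum_j\pi_j(e)\le(65+256d^6)\lambda c(e)$. This proves (b).

For (a), we may assume $|X'|\le\alpha\ell$. Let $Y=X'\setminus Z$. Adding $Y$ to $Z$ raises $\operatorname{score}_j$ by at least $r_j$. Among the tags, only those active in $Z\cup Y$ with $j\in A_\mu$ contribute to this gain, and there are fewer than $T$ of them. Call such a tag *big* if $|\mu\cap Y|\ge6h$.

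For a tag that is not big, each new element raises its $\psi$-value by at most $64\cdot2^{i_\mu}$. Adding a single element of $\mu$ to $Z$ raises it by $2^{i_\mu}$, unless $i_\mu=0$. Since $T\le\kappa$, these tags and the linear term together gain at most $65\sum_{e\in Y}g_j(e)$.

For a big tag let $i=\lfloor|\mu\cap Y|/h\rfloor-1$, so that $5\le i<d$. Its gain is at most $\psi((i_\mu+i+3)h)\le8\omega(\mu,i)$. Truncating as in Lemma 4.3 gives
$$r_j\le65\sum_{e\in Y}\min(r_j,g_j(e))+8\sum_{\mu\text{ big}}\min(r_j,\omega(\mu,i)).\tag{5.2}$$

By Lemma 3.3(a), the big tags have disjoint subsets $P_\mu\subseteq\mu\cap Y$ with $|P_\mu|\ge ih$. If $\mu$ is visible, at least $ih-(i-3)h-2h=h$ elements of $P_\mu$ lie in its account for $i$. If $\mu$ is invisible, then $i_\mu=0$ and $|\mu\cap V_i|<(i-2)h$, so at least $h$ elements of $P_\mu$ lie in the common account for $i$. In both cases the account has value $\omega(\mu,i)$ and its audience contains $j$. Hence the right side of (5.2) is at most $\pi_j(Y)$. ∎

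### 5.2 Two-Stage Hardness

**Lemma 5.3** *Consider the uniform instance of $\Pi_2$ in which elements of $W$ cost 1 and tokens cost $\ell/\alpha$. Its two-stage relaxation has value at most $2\ell$. Its optimum is at most $2\ell$ if $\varphi$ is satisfiable, and at least $\alpha\ell/16$ otherwise.*

**Proof:** For both upper bounds, buy the token of $j$ in scenario $j$. In the relaxation, let $x^0=1/q$ on $W$. For every $j$, this is the average of the tags of the batch $\{j\}$. If there is a witness, buy one hub tag in the first stage instead. Both solutions are feasible because $\psi(\ell)\ge\Theta$.

Suppose there is no witness and some solution costs less than $\alpha\ell/16$. Then at least half of the clients have $c(X_j)<\ell/8$. For such a client, $X_0\cup X_j$ has fewer than $\alpha^2$ tokens and fewer than $\alpha\ell/2$ elements of $W$. Its score must reach $\Theta$, but the linear term is below $\Theta/2$. Tags with at most $\ell/2$ elements in this set contribute less than $Th2^{d/2}\le\Theta/2$ in total.

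So some batch tag whose audience contains $j$ has more than $\ell/2$ elements in $X_0\cup X_j$, and hence more than $\ell/4$ in $X_0$. By Lemma 3.3 there are at most $4(\alpha\ell/16+b)/\ell<\alpha/2$ such tags. Their audiences contain fewer than $m/2$ clients, a contradiction. ∎

**Theorem 5.4** *For all nonnegative costs and all client sets, the deterministic version of $\Pi_2$ has a polynomial-time algorithm of cost $O(\log^7n)\cdot\operatorname{LP}(c,S)$. On uniform instances with $m=n^{\Omega(1)}$, its robust and stochastic versions are NP-hard to approximate within any factor below $m^{1/3}/32$. Unconditionally, their relaxations have integrality gap at least $m^{1/3}/32$.*

**Proof:** Lemma 5.3 gives the lower bounds. For the algorithm, let $z$ attain $\operatorname{LP}(c,S)$, and for each $j\in S$ write $z$ as a convex combination of sets serving $j$. If for some $j$ the sets with at least $\alpha^2$ tokens have weight at least $1/2$, then the first candidate costs at most $2c\cdot z$.

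Otherwise, for every $j\in S$, the sets that contain the token of $j$ and have score at least $\Theta$ have weight at least $1/2$. The tokens of $S$ then cost at most $2c\cdot z$, which settles the case $|S|\ge\alpha^2$. If $|S|<\alpha^2$, Lemma 5.2 gives
$$R\le2\sum_j\pi_j\cdot z\le514d^6\lambda\,(c\cdot z)$$
in every iteration. Apply Claim 4.1, noting that $d=O(\log n)$. ∎

## 6 Exact Algorithms and Black-Box Reductions

**Problem Definition** A system is now specified by any power of two $\alpha\ge4$ and a set of witnesses of a common length. It has $m=\alpha^2$ clients and ground set $W$. Batches, tickets and hubs are as in Section 4, with $k$ large enough to encode them. A set $Y$ serves client $j$ if one of the following holds:

- **(B)** there are $\alpha$ distinct batch tags whose batches contain $j$, each with at least $\ell/4$ elements in $Y$;
- **(H)** for some witness $w$, the set $Y$ contains $\alpha$ whole tags of the hub $w$ and one whole tag of the ticket $(w,j)$.

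We call these tags a *certificate* for $j$.

Given costs, let $V$ be the cheaper half of $W$, with ties broken in a fixed order. Call a string $w$ *exposed* if some tag whose message encodes the hub $w$ or a ticket $(w,j)$ has excess at least $\Delta$ in $V$. This does not depend on whether $w$ is a witness. By Lemma 3.2, at most $2q^3$ strings are exposed, and they can be listed.

**Lemma 6.1** *For all $c$ and $S$, some optimal solution serves each client of $S$ by (B), or by (H) with an exposed witness.*

**Proof:** Take an optimal solution and one certificate for each client of $S$. In total these use at most $m(\alpha+1)\le T$ tags. Let $S'$ be the set of clients whose certificates use an unexposed witness, and suppose $S'\ne\emptyset$. Their certificates contain at least $\alpha+|S'|$ distinct tags, none of which occurs in the certificate of a client outside $S'$.

Each of these tags has at least $\ell/2-\Delta-D\ge\ell/4$ elements that lie outside $V$ and in no other certificate tag. Delete those elements. The clients outside $S'$ are still served, and we save at least $(\alpha+|S'|)\gamma\ell/4$, where $\gamma$ is the largest cost in $V$.

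Now cover $S'$ by $\lceil|S'|/\alpha\rceil$ batches. The $q$ tags of a batch have $\ell/2$ elements in $V$ on average, so at least $q/3\ge\alpha$ of them have at least $\ell/4$. For each batch, buy $\ell/4$ elements of $V$ from each of $\alpha$ such tags. This serves $S'$ by (B), and costs no more than we saved. ∎

**Lemma 6.2** *In the uniform instance with unit costs, the optimum is at most $2\alpha\ell$ if a witness exists. Every solution that serves all scenarios by (B) costs at least $\alpha^2\ell/16$.*

**Proof:** The upper bound uses the same purchases as Lemma 4.5. For the lower bound we may assume $|X_0|\le\alpha^2\ell$. Call a batch tag *prepaid* if it has at least $\ell/8$ elements in $X_0$. By Lemma 3.3, the number $G$ of prepaid tags satisfies $G\ell/8\le|X_0|+b$.

Let the certificate of $j$ contain $n_j$ prepaid tags. Each of its other tags has at least $\ell/8$ elements in $X_j$, so $(\alpha-n_j)\ell/8\le|X_j|+b$. Also $\sum_jn_j\le\alpha G$. Averaging over $j$ and multiplying by $\alpha$ gives
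$$|X_0|+\alpha\bar x\ge\alpha^2\ell/8-(\alpha+1)b\ge\alpha^2\ell/16.\qquad∎$$

**Theorem 6.3** *There is a covering problem whose deterministic version is exactly solvable in polynomial time, for all nonnegative costs and all client sets, with the following property. For every fixed $m=4^i\ge16$, its robust and stochastic versions with $m$ scenarios are NP-hard to approximate within any factor below $\sqrt m/32$. In particular, they have no constant-factor approximation unless P = NP.*

**Proof:** Describe a system by $\alpha$ and a formula $\varphi$, whose satisfying assignments are the witnesses.

To solve the deterministic version, enumerate a certificate for each client of $S$, using batch tags and tags of exposed witnesses. There are $|W|^{O(m^2)}$ choices. For each choice, find the cheapest set that has the required number of elements in every chosen tag. This is a dynamic program over the elements, whose state records at most $m(\alpha+1)$ counts. By Lemma 6.1 the best result is optimal.

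The time is $|W|^{O(m^2)}$ times a polynomial in the input length. Pad the ground set with $|W|^{m^2}$ dummy elements that do not affect feasibility. The algorithm then runs in polynomial time. It also tests whether a set $Y$ serves a client: give $Y$ cost 0 and all other elements cost 1.

For fixed $m$ the padded instance has size polynomial in $|\varphi|$, and Lemma 6.2 gives the gap. ∎

A *black-box reduction* is given the costs and scenarios of a two-stage instance, but can access the families $\mathcal F_j$ only through an oracle. For any costs and client set of the reduction's choice, the oracle returns some optimal deterministic solution. As just noted, such an oracle also answers feasibility queries.

**Theorem 6.4** *Consider any randomized black-box reduction for the robust or the stochastic version, with unlimited computation and at most $2^{m^2}$ oracle calls. For every large $m=4^i$, there are a uniform instance with $n=m^{O(1)}$ elements and an exact oracle for it such that, with probability $1-o(1)$, the output is infeasible or costs at least $\sqrt m/32$ times the optimum.*

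**Proof:** Use unit costs, no padding, and a single witness $w^*$ drawn uniformly from $\{0,1\}^{2m^2}$. The oracle returns the first solution, in a fixed order, among the optimal solutions described in Lemma 6.1. If a query does not expose $w^*$, its answer is the same as for the system with no witness.

Fix the random bits of the reduction and run it on the system with no witness. Its queries expose at most $2q^32^{m^2}$ strings. Unless $w^*$ is one of them, the real run has the same output.

Suppose that this output costs less than $\alpha^2\ell/16$. By Lemma 6.2, it can be feasible only if some $X_0\cup X_j$ contains a whole tag of the hub $w^*$. Each of these $m$ sets has at most $\alpha^3\ell/16\le|W|/2$ elements, so by Lemma 3.2 it contains at most $2q^3$ whole tags.

A feasible output of cost below $\alpha^2\ell/16$ therefore has probability at most $2q^3(2^{m^2}+m)/2^{2m^2}=o(1)$. By averaging, the same bound holds for some fixed $w^*$. The optimum is at most $2\alpha\ell$. ∎

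Together with Theorem 2.1, this shows that the optimal loss of such reductions is $\Theta(\sqrt m)$.

## 7 Conclusion and Open Problems

Adding a second stage can turn a logarithmic approximation ratio into a polynomial one, even with explicit scenarios and a single inflation factor. Unless P = NP, any general transfer theorem with a small loss must use more than the covering property and a deterministic guarantee.

Three questions remain.

1. Can a problem with a *constant* deterministic ratio for all costs have two-stage hardness $n^{\Omega(1)}$? Theorem 6.4 shows that a black-box argument cannot rule this out, but our explicit problems with polynomial hardness have only logarithmic or polylogarithmic guarantees.
2. Does a classical problem, such as a network design problem with high connectivity, show a superconstant separation?
3. If the relaxation of Section 5 is *integral* for every client set, does its two-stage form have a bounded gap?
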